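# Size-Free Error Bounds for Semidefinite Toeplitz Matrices and Their Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the error bound of Deng and Hu can be improved for stationary covariance matrices. For a real symmetric Toeplitz matrix $T$ of order $m$, their bound on the Frobenius distance to the positive semidefinite Toeplitz matrices carries a factor $\sqrt m$. We show that this order is unavoidable even when $T$ has a single negative eigenvalue. We also prove two bounds that do not involve $m$. In every Schatten norm the distance is at most $9(\|T\|_p\|T_-\|_p)^{1/2}$, where $T_-$ is the negative part of $T$, and the exponent $1/2$ is best possible for $1\le p<\infty$. If $T$ has $k$ negative eigenvalues, the distance is at most $8k^{1/p}\|T\|$. Each bound, combined with that of Deng and Hu, is optimal in the worst case up to one logarithmic factor. Applications to penalty functions and alternating projections are given.

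**Key words:** Error bounds, Patterned covariance matrices, Semidefinite programming, Toeplitz matrices, Unitarily invariant norms

## 1. Introduction

For $m\ge2$, let $\mathcal T$ be the space of real symmetric Toeplitz matrices of order $m$. Fitting a stationary covariance matrix leads to the problem

$$\text{(SDP)}\qquad \text{minimize } f(T)\quad\text{subject to } T\in\mathcal T,\ T\succeq0 .$$

Denote its feasible cone by $\mathcal T_+$, and write $T=T_+-T_-$ for the decomposition of $T$ into positive and negative parts. Deng and Hu [1] bound the distance to the feasible set of a semidefinite program by moving along a positive definite direction. In orthonormal coordinates on $\mathcal T$ their best constant is $\tau=\sqrt m$, so their Corollary 2.1 bounds the Frobenius distance by $\sqrt m\,\|T_-\|$. The same correction, $T+\|T_-\|I$, gives in any unitarily invariant norm

$$d(T):=\min_{X\in\mathcal T_+}|||T-X|||\ \le\ |||I|||\,\|T_-\|. \tag{1}$$

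Equality holds for $T=-I$. However, (1) charges as much for one negative eigenvalue as for $m$ of them. For the circulant pattern considered in [1] this is wasteful: $T_+$ is again circulant, so the distance is exactly $|||T_-|||$. Since Toeplitz matrices are often approximated by circulants, one may expect a similar improvement for them.

We show that no linear error bound in terms of a unitarily invariant norm of $T_-$ improves on (1) by more than an absolute constant (Corollary 2.1). The dependence on $m$ can nevertheless be removed, either by taking a square root (Theorem 2.1) or by counting the negative eigenvalues (Theorem 2.2). Theorem 2.3 supplies examples showing that little room is left. A logarithmic gap remains near the point where the new bounds overtake (1), and we do not close it.

The results of [1] were developed for general semidefinite systems by Azé and Hiriart-Urruty [2] and by Jourani and Ye [3]. Hölder error bounds without the Slater condition go back to Sturm [4], and Nishijima, Li and Lourenço [5] have recently estimated their constants. Results for general systems cannot give our upper bounds, which fail for other patterns (Remark 2.1). The closest work we know on the Toeplitz case is that of Noschese and Reichel [6], who bound the structured distance for banded Toeplitz matrices and also use shifts by the identity. We know of no earlier size-free bound for the full Toeplitz pattern, nor of a determination of the order of its best linear constant. Two classical tools are used: the definitizing polynomials of Pontryagin, Iohvidov and Krein [7], and Bernstein–Szegő weights [8].

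Our notation is as follows. The spectral and Euclidean norms are $\|\cdot\|$. The Schatten $p$-norm is $\|\cdot\|_p$, and $d_p$ is the corresponding distance. For a unitarily invariant norm $|||\cdot|||$, let $\nu_j$ be the norm of an orthogonal projection of rank $j$; in the Schatten case $\nu_j=j^{1/p}$. The leading principal submatrix of order $h$ of $X$ is $X^{(h)}$.

We identify $\mathbb C^m$ with the space $\mathcal P_m$ of polynomials of degree less than $m$. An integral with no indicated measure is a mean over the unit circle. The Toeplitz matrix $T(w)$ is defined by $\langle T(w)u,u\rangle=\int|u|^2w$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following standard facts [8, 9].

* **(F1)** A nonnegative even trigonometric polynomial of degree $s$ equals $|a|^2$ on the circle for a real polynomial $a$ of degree $s$. If it is strictly positive, $a$ can be chosen without zeros in the closed disc (Fejér–Riesz).
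* **(F2)** A positive semidefinite Hermitian Toeplitz form is $u\mapsto\int|u|^2d\mu$ for a positive measure $\mu$ on the circle. Hence it extends to such a form of any larger order, which can be chosen real if the original is real.
* **(F3)** Passing to a submatrix or to a block diagonal part does not increase $|||\cdot|||$. The sequence $\nu_j$ is nondecreasing, $\nu_j/j$ is nonincreasing, and $|||X|||\ge\nu_m\|X\|_1/m$.
* **(F4)** A positive semidefinite matrix partitioned into $2\times2$ blocks is at most twice its block diagonal part. So if it is Toeplitz and $h\ge m/2$, then $\|X\|\le2\|X^{(h)}\|$.

## 2. Error bounds

Our first lemma shows that the factor in (1) drops quickly when the last few diagonals are ignored.

**LEMMA 2.1.** *Let $T\in\mathcal T$, $1\le p<\infty$, and let $h,r$ be positive integers with $h+r=m+1$. There is a real positive semidefinite Toeplitz matrix $X$ of order $h$ such that*

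$$\|T^{(h)}-X\|_p\le(h/r)^{1/p}\|T_-\|_p .$$

*Proof.* Let $e$ be the least value of the left side, and let $1/p+1/p'=1$. By separation, there is a real symmetric $\Phi$ of order $h$ with $\|\Phi\|_{p'}\le1$, such that $e=-\operatorname{tr}(\Phi T^{(h)})$ and $\operatorname{tr}(\Phi X)\ge0$ for all admissible $X$.

Let $\phi_j$ be the sum of the $j$th diagonal of $\Phi$. The choice $X=(\cos(i-j)\theta)$ shows that $\sum\phi_jz^j\ge0$ on the circle. By (F1), this sum equals $|q|^2$ for a real $q\in\mathcal P_h$. Let $V$ be the $m\times r$ matrix with columns $q,zq,\dots,z^{r-1}q$. Each column $v$ satisfies $\langle Tv,v\rangle=-e$, so

$$re=-\operatorname{tr}(TVV^T)\le\operatorname{tr}(T_-VV^T)\le\|T_-\|_p\,\|V^TV\|_{p'} .$$

For $s\in\mathbb Z$, let $J_s$ be the $r\times h$ matrix with ones in the positions $(i,i+s)$ and zeros elsewhere. Then

$$V^TV=(\phi_{i-j})=\sum_sJ_s\Phi J_s^T,\qquad \sum_sJ_sJ_s^T=hI,\qquad\sum_sJ_s^TJ_s=rI .$$

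The completely positive map $Y\mapsto\sum J_sYJ_s^T$ therefore has norm $h$ for the spectral norm and $r$ for the trace norm. By interpolation, $\|V^TV\|_{p'}\le h^{1/p}r^{1/p'}$, and the lemma follows. □

**THEOREM 2.1.** *For every $T\in\mathcal T$ and $1\le p\le\infty$,*

$$d_p(T)\le9\sqrt{\|T\|_p\,\|T_-\|_p}.$$

*Proof.* The case $p=\infty$ follows from (1), so let $p<\infty$. Put $t=\|T\|_p$ and $\delta=\|T_-\|_p$. We may assume $\delta>0$, and we set $x=\sqrt{t/\delta}$. If $x\le9$, the zero matrix is close enough.

Otherwise let $b=\lceil x^p\rceil$, so that $b\ge10$ and $x\le b^{1/p}\le10x/9$. Apply Lemma 2.1 with $r=\lfloor m/b\rfloor+1$, and extend the resulting matrix to $X\in\mathcal T_+$ by (F2). Since $h/r\le b$, the Toeplitz matrix $E=T-X$ satisfies

$$e:=\|E^{(h)}\|_p\le b^{1/p}\delta .$$

Split the indices into three consecutive groups, the first and last of size $r-1$. For a symmetric $Y$, let $\mathcal C(Y)$ retain only the blocks $(1,3)$ and $(3,1)$, and let $\mathcal D(Y)$ retain only the blocks $(1,1)$ and $(3,3)$. Both maps are contractions.

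The principal submatrices of $E$ on groups 1, 2 and on groups 2, 3 both equal $E^{(h)}$. Adding them and subtracting their overlap gives $E-\mathcal C(E)$. Hence

$$\|E\|_p\le3e+\|\mathcal C(T)\|_p+\|\mathcal C(X)\|_p .$$

If $Y\succeq0$, then $-\mathcal D(Y)\preceq\mathcal C(Y)\preceq\mathcal D(Y)$. Evaluating these forms on an eigenbasis of $\mathcal C(Y)$ and using (F3) gives $\|\mathcal C(Y)\|_p\le\|\mathcal D(Y)\|_p$. Applying this to $T_+$ and to $X$, we obtain

$$\|\mathcal C(T)\|_p\le\|\mathcal D(T)\|_p+2\delta,\qquad \|\mathcal C(X)\|_p\le\|\mathcal D(T)\|_p+\|\mathcal D(E)\|_p .$$

The matrix $E^{(h)}$ contains two disjoint diagonal copies of $E^{(r-1)}$, and $T$ contains $b$ disjoint diagonal copies of $T^{(r-1)}$. By (F3), $\|\mathcal D(E)\|_p\le e$ and $\|\mathcal D(T)\|_p\le(2/b)^{1/p}t\le2t/x$. Therefore

$$\|E\|_p\le4e+2\delta+\frac{4t}{x}\le\Big(\frac{40}9+\frac29+4\Big)\sqrt{t\delta}\le9\sqrt{t\delta}.\qquad\square$$

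For the second bound we need a classical lemma from the theory of indefinite Toeplitz forms [7]. We recall its derivation.

**LEMMA 2.2.** *Let $T\in\mathcal T$ be nonsingular with exactly $k<m$ negative eigenvalues. There are a complex polynomial $g$ of degree $k$ and a positive measure $\mu$ on the circle such that*

$$\langle T(gu),gu\rangle=\int|u|^2d\mu\qquad\text{for all }u\in\mathcal P_{m-k}. \tag{2}$$

*Proof.* Multiplication by $z$ maps $\mathcal P_{m-1}$ injectively into $\mathcal P_m$ and preserves the form of $T$. By Witt's theorem, it extends to an operator $U$ on $\mathcal P_m$ that preserves this form.

Pontryagin's theorem, in finite dimension, says that an operator preserving a nondegenerate Hermitian form with $m-k$ positive squares has an invariant subspace of dimension $m-k$ on which the form is nonnegative [7]. Now $U$ is multiplication by $z$ modulo the polynomial $z^m-U(z^{m-1})$. Its invariant subspaces of codimension $k$ are therefore the spaces $g\mathcal P_{m-k}$, where $g$ is a divisor of that polynomial of degree $k$. For the resulting $g$, the left side of (2) is a positive semidefinite Toeplitz form in $u$, and (F2) applies. □

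**THEOREM 2.2.** *If $T\in\mathcal T$ has at most $k$ negative eigenvalues, there is an $X\in\mathcal T_+$ with*

$$\|T-X\|\le3\|T\|,\qquad\|T-X\|_1\le8k\|T\| .$$

*Consequently $d(T)\le8\nu_k\|T\|$ in every unitarily invariant norm.*

*Proof.* By adding a small positive multiple of $I$ and passing to a limit, we may assume that $T$ is nonsingular. We may also assume that $\|T\|=1$ and that there are exactly $k$ negative eigenvalues. If $k\ge m/2$, take $X=0$.

Otherwise put $h=\lceil m/2\rceil$, take $g$ and $\mu$ from Lemma 2.2, and choose an orthonormal basis $gu_1,\dots,gu_{h-k}$ of $g\mathcal P_{h-k}\subset\mathcal P_h$. Define

$$\psi=\frac1h\sum_i|u_i|^2,\qquad\langle Xu,u\rangle=\int|u|^2\psi\,d\mu\quad(u\in\mathcal P_m).$$

Then $X$ is Hermitian, Toeplitz and positive semidefinite. The squared moduli of an orthonormal basis of $\mathcal P_h$ sum to $h$ on the circle, so $|g|^2\psi\le1$ there.

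If $u\in\mathcal P_h$, then $u_iu\in\mathcal P_{m-k}$, because $2h\le m+1$. By (2),

$$\langle Xu,u\rangle=\frac1h\sum_i\langle T(gu_iu),gu_iu\rangle\le\int|g|^2\psi|u|^2\le\|u\|^2. \tag{3}$$

Thus $\|X\|\le2$ by (F4), and $E=T-X$ has norm at most 3.

For $u\in\mathcal P_{m-k}$ we have

$$\langle E(gu),gu\rangle=\int|u|^2(1-|g|^2\psi)\,d\mu\ge0 .$$

So $E$ has at most $k$ negative eigenvalues, and $\operatorname{tr}E_-\le3k$.

Next take $u=1$ in the equality in (3). The vectors $gu_i$ fall $k$ short of an orthonormal basis of $\mathcal P_h$, so the diagonal entry of $X$ is at least $(\operatorname{tr}T^{(h)}-k)/h$. Hence $\operatorname{tr}E\le mk/h\le2k$, and

$$\|E\|_1=\operatorname{tr}E+2\operatorname{tr}E_-\le8k .$$

Replacing $X$ by its entrywise real part puts it in $\mathcal T_+$ and preserves both estimates. The sum of the $j$ largest singular values of $E$ is then at most $8\min\{j,k\}$. The last assertion follows from Ky Fan's dominance theorem [9]. □

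**REMARK 2.1.** Neither theorem holds for all patterns containing $I$, even with other constants. Let $G$ be the adjacency matrix of a star with four edges together with $(m-5)/2$ disjoint edges, and consider the pattern $x_0I+x_1G$. The matrix $I+G$ has norm 3 and a single negative eigenvalue, $-1$. Feasibility means $x_0\ge2|x_1|$, so its Frobenius distance to the feasible set is at least $\sqrt{m/5}$. The bounds of Theorems 2.1 and 2.2 would give $O(m^{1/4})$ and $O(1)$.

We turn to lower bounds. The key step is to find a vector on which every small Toeplitz matrix has a very small quadratic form.

**LEMMA 2.3.** *There is an absolute constant $\ell_0\ge2$ with the following property. Let $1\le k\le m/2$, $N=m-k$, $\ell_0\le\ell\le4\log m$ and $1/\ell\le\gamma\le1/2$. Then there is a real polynomial $A$ of degree at most $m/8$, without zeros in the closed disc, such that*

$$\tfrac12e^{-\ell}\le|A|^2\le1\ \text{ on the circle},\qquad\int|A|^2\ge\gamma/4. \tag{4}$$

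*Moreover, put $A^*(z)=z^NA(1/z)$ and $q=A+\kappa A^*$ with $0\le\kappa\le1$. For every $D\in\mathcal T$ and every unitarily invariant norm,*

$$|\langle Dq,q\rangle|\le C\,|||D|||\Big(\frac1{\nu_m}+\frac{e^{-(1-\gamma)\ell}}{\nu_k}\Big). \tag{5}$$

*Proof.* **Step 1: a low-pass filter.** Let $h=\lceil6/\gamma\rceil$, $u=\lceil\ell\rceil$ and

$$J(\theta)=\Big(\frac{\sin(h\theta/2)}{h\sin(\theta/2)}\Big)^{2u}.$$

This is a nonnegative trigonometric polynomial of degree $s=u(h-1)\le C\ell/\gamma$. Since $J(0)=1$, its mean is at least $1/(2s+1)\ge1/(2uh)$. Also $J(\theta)\le(\pi/(h|\theta|))^{2u}$ for $|\theta|\le\pi$. The fraction of its mass in $|\theta|\ge\pi\gamma/2$ is therefore at most

$$2uh\cdot\frac{\gamma\,9^{-u}}{2(2u-1)}\le7\cdot9^{-u}\le e^{-\ell}.$$

Convolve the indicator of $|\theta|\le\pi\gamma/2$ with $J/\int J$. The result $P$ satisfies $0\le P\le1$ and $\int P=\gamma/2$, and $P\le e^{-\ell}$ on the arc $\Gamma=\{\pi\gamma\le|\theta|\le\pi\}$. By (F1), there is a real polynomial $a$ of degree at most $s$, without zeros in the closed disc, such that $|a|^2=(P+e^{-\ell})/2$.

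Write $b=a^2=\sum b_jz^j$. The function $\log|b|$ is harmonic and nonpositive in the disc, and it is at most $-\ell$ on $\Gamma$. In particular,

$$0<b_0\le e^{-(1-\gamma)\ell}. \tag{6}$$

Among points of modulus $t<1$, the harmonic measure of $\Gamma$ is smallest at $t$ itself. There it is at least

$$c\int_{\pi\gamma}^{\pi}\frac{(1-t)\,d\theta}{(1-t)^2+\theta^2}\ge c\min\Big\{1,\frac{1-t}\gamma\Big\}.$$

Thus $|b(tz)|\le e^{-c\ell}+e^{-c\ell(1-t)/\gamma}$ for $|z|=1$. For $t\le1/2$, Schwarz's lemma then gives $|b(tz)-b_0|\le Cte^{-c\ell}$. Since $\gamma/\ell\ge\ell^{-2}$,

$$\int_0^1|b(tz)-b_0|\,\frac{dt}t\le C\Big(e^{-c\ell}+\frac\gamma\ell\Big)\le\frac{C\gamma}\ell. \tag{7}$$

**Step 2: stretching.** We have $s\le C\ell^2$ and $m\ge e^{\ell/4}$, so $s\le m/8$ when $\ell_0$ is large. Put

$$L=\lfloor m/(8s)\rfloor\ge cm\gamma/\ell,\qquad A(z)=a(z^L).$$

Then $\deg A\le m/8$ and (4) holds.

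**Step 3: the estimate.** Write $D=(x_{|i-j|})$. Then

$$\langle Dq,q\rangle=(1+\kappa^2)\langle DA,A\rangle+2\kappa\sum_{j=1}^{2s}b_jx_{N-Lj}+2\kappa b_0x_N, \tag{8}$$

where all the indices $N-Lj$ are positive. We bound the three terms in turn.

Let $V$ have the columns $z^iA$ for $0\le i<m-\deg A$. There are at least $m/2$ of them, and $\|V\|\le1$ because $|A|\le1$. Each diagonal entry of $V^TDV$ equals $\langle DA,A\rangle$. Hence $|\langle DA,A\rangle|\le2\|D\|_1/m$.

Let $Z$ be the shift matrix of order $m$, so that $\operatorname{tr}(DZ^i)=(m-i)x_i$. The sum in (8) equals $\operatorname{tr}(D\Psi)$, where

$$\Psi=\sum_{j=1}^{2s}\frac{b_j}{k+Lj}Z^{N-Lj}.$$

The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. By (7),

$$\|\Psi\|\le\max_{|z|=1}\Big|\frac1L\int_0^1\big(b(tz)-b_0\big)t^{k/L-1}dt\Big|\le\frac{C\gamma}{L\ell}\le\frac Cm .$$

So the first two terms of (8) are bounded by $C\|D\|_1/m\le C|||D|||/\nu_m$.

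Finally, the lower left $k\times k$ block of $D$ has constant diagonal $x_N$. By (F3), $|x_N|\nu_k\le|||D|||$. Together with (6), this proves (5). □

Let $\mathcal F(m,k,\epsilon)$ be the set of $T\in\mathcal T$ that satisfy $-\epsilon I\preceq T\preceq I$ and have at most $k$ negative eigenvalues. For $0<\epsilon\le1$, inequality (1) and Theorem 2.2 give

$$d(T)\le\min\{\epsilon\nu_m,\ 8\nu_k\}\qquad\text{for all }T\in\mathcal F(m,k,\epsilon). \tag{9}$$

**THEOREM 2.3.** *Let $m\ge2$, $1\le k\le m$ and $0<\epsilon\le1$.*

*(a) For each $0<\gamma\le1/2$, there is a $T\in\mathcal F(m,k,\epsilon)$ such that, in every unitarily invariant norm,*

$$d(T)\ge c\gamma\min\{\epsilon\nu_m,\ \epsilon^\gamma\nu_k\}.$$

*(b) For each $0<\eta\le1$, there is a $T\in\mathcal F(m,k,\epsilon)$ such that, in every unitarily invariant norm,*

$$d(T)\ge c_\eta\min\{\epsilon^{1+\eta}\nu_m,\ \nu_k\},$$

*where $c_\eta>0$ depends only on $\eta$.*

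*Proof.* We begin with three reductions.

First, we may assume $k\le m/2$, since replacing a larger $k$ by $\lfloor m/2\rfloor$ changes $\nu_k$ by a factor of at most 3. Put $N=m-k$.

Second, we may assume $\epsilon\ge m^{-2}$. Indeed, at $\epsilon=m^{-2}$ the minimum in (a) is $\epsilon\nu_m$. Scaling down the example for this $\epsilon$ and $\gamma=1/2$ proves both parts for every smaller $\epsilon$.

Third, we may assume that $\epsilon$ is below any fixed threshold, which may depend on $\eta$ in (b). Indeed, the matrix with $\epsilon$ on the diagonals $\pm N$ and zeros elsewhere has $k$ eigenvalues $\epsilon$, $k$ eigenvalues $-\epsilon$, and no other nonzero ones. It lies in $\mathcal F(m,k,\epsilon)$, and its distance is at least $\epsilon\nu_k$.

In both parts we take $A$ from Lemma 2.3 and put $\Theta=A^*/A$. This function is analytic on the closed disc, has modulus one on the circle, and vanishes at 0.

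(a) Let $\ell=\log(1/(4\epsilon))$. We may assume $\gamma\ge1/\ell$: since $\epsilon^{1/\ell}\ge e^{-2}$, the case $\gamma=1/\ell$ implies the cases of smaller $\gamma$. Define

$$\kappa=\sqrt{1-\gamma/8},\qquad q=A+\kappa A^*,\qquad w=\frac{1-\kappa^2}{|q|^2},\qquad T=\epsilon\,(T(w)-I).$$

The Bernstein–Szegő weight $w$ is positive and even, so $T\in\mathcal T$ and $T\succeq-\epsilon I$. On the circle,

$$w=\frac1{|A|^2}\Big(1+2\operatorname{Re}\sum_{j\ge1}(-\kappa\Theta)^j\Big),\qquad\frac{\Theta^j}{|A|^2}=\frac{z^N\Theta^{j-1}}{A^2}.$$

Hence $w$ and $|A|^{-2}$ have the same Fourier coefficients at all indices of modulus less than $N$. By (4),

$$I\preceq T(w)^{(N)}\preceq(2\epsilon)^{-1}I .$$

The left inequality gives $T^{(N)}\succeq0$, so $T$ has at most $k$ negative eigenvalues. The right inequality and (F4) give $T\preceq I$.

The polynomials $A$ and $A^*$ have no monomial in common, so $\|q\|^2\ge\gamma/4$. Therefore

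$$\langle Tq,q\rangle=\epsilon(1-\kappa^2-\|q\|^2)\le-\epsilon\gamma/8 .$$

If $T+D\in\mathcal T_+$, then $\langle Dq,q\rangle\ge\epsilon\gamma/8$, and (5) yields

$$\epsilon\gamma\le C\,|||D|||\,\big(1/\nu_m+\epsilon^{1-\gamma}/\nu_k\big).$$

This proves (a).

(b) Let $\sigma=\epsilon^{1+\eta}$, $\ell=\log(1/\sigma)$ and $\gamma=6/(\eta\log(1/\epsilon))$. By the reductions, the hypotheses of Lemma 2.3 hold. Put $w=\sigma/(2|A|^2)$, so that $0<w\le1$. Let $F$ be the outer function with $|F|=w+\epsilon$ on the circle and $F(0)>0$. Its coefficients are real. Define

$$T=\tfrac13\,T\big(w-\operatorname{Re}(z^NF)\big),\qquad q=A+A^* .$$

The symbol in parentheses lies between $-\epsilon$ and 3, and $T^{(N)}=\frac13T(w)^{(N)}\succeq0$. So $T\in\mathcal F(m,k,\epsilon)$.

We have $\int w|q|^2=\frac\sigma2\int|1+\Theta|^2=\sigma$. The trigonometric polynomial $|q|^2$ has degree $N$ and extreme coefficients $A(0)^2$, so

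$$\int\operatorname{Re}(z^NF)\,|q|^2=F(0)A(0)^2=\frac\sigma2\exp\int\log\Big(1+\frac{2\epsilon}\sigma|A|^2\Big).$$

By concavity, $\log(1+xy)\ge y\log(1+x)$ for $x\ge0$ and $0\le y\le1$. With (4), this shows that the last expression is at least

$$\tfrac\sigma2(\epsilon/\sigma)^{\gamma/4}=\tfrac\sigma2e^{3/2}>2\sigma .$$

Thus $\langle Tq,q\rangle\le-\sigma/3$, and (5) gives $d(T)\ge c\min\{\sigma\nu_m,\sigma^\gamma\nu_k\}$. Since $\sigma^\gamma=e^{-6(1+\eta)/\eta}$, part (b) follows. □

**REMARK 2.2.** Taking $\gamma=1/\log(e^2/\epsilon)$ in (a) shows that (9) is always optimal within a factor $C\log(e^2/\epsilon)$. For fixed $\eta>0$, it is optimal within a constant factor when $\epsilon\le(\nu_k/\nu_m)^{1+\eta}$, by (a), and when $\epsilon^{1+\eta}\ge\nu_k/\nu_m$, by (b).

**COROLLARY 2.1.** *Let $|||\cdot|||$ and $|||\cdot|||'$ be unitarily invariant norms, the second normalized to equal 1 on rank-one projections. The least $K$ such that $d(T)\le K|||T_-|||'$ for all $T\in\mathcal T$ satisfies*

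$$c\,|||I|||\le K\le|||I|||.$$

*The lower bound is attained on matrices with one negative eigenvalue.*

*Proof.* The upper bound follows from (1). For the lower bound, use Theorem 2.3(a) with $k=1$, $\gamma=1/2$ and $\epsilon=m^{-2}$. □

In particular, the Frobenius distance from a Toeplitz matrix to $\mathcal T_+$ can be $c\sqrt m$ times its distance to the whole semidefinite cone.

**COROLLARY 2.2.** *For $1\le p<\infty$ and $0<\delta\le1$, let*

$$\omega_p(m,\delta)=\max\{d_p(T)\mid T\in\mathcal T,\ \|T\|_p\le1,\ \|T_-\|_p\le\delta\}.$$

*Then*

$$\frac{c}{\log(e^2/\delta)}\min\{m^{1/p}\delta,\ \sqrt\delta\}\le\omega_p(m,\delta)\le\min\{m^{1/p}\delta,\ 9\sqrt\delta\}.$$

*In particular, no bound $\omega_p(m,\delta)\le C_p\delta^\alpha$ with $\alpha>1/2$ holds uniformly in $m$.*

*Proof.* The upper bound combines (1) and Theorem 2.1. For the lower bound, put $k=\lceil m\delta^{p/2}\rceil$, $t=(k/m)^{1/p}$ and $\epsilon=\delta/t$. Then

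$$\tfrac12\min\{m^{1/p}\delta,\sqrt\delta\}\le\epsilon\le t\le1,\qquad\epsilon\ge\delta .$$

Take $T$ from Theorem 2.3(a) with $\gamma=1/\log(e^2/\delta)$, so that $\epsilon^\gamma\ge1/e$. The matrix $m^{-1/p}T$ is admissible, and its distance is at least $c\gamma\min\{\epsilon,\epsilon^\gamma t\}\ge c\gamma\epsilon$. □

## 3. Applications

### 3.1. EXACT PENALTY FUNCTIONS

Let $f$ be convex and $L$-Lipschitz on $\mathcal T$ for the Frobenius norm. By Theorem 3.1 of [1], the penalty function $f(T)+\beta\|T_-\|$ is exact when $\beta>\sqrt m\,L$. Penalizing all the negative eigenvalues does not lower the order of this threshold. An approximate penalty, however, needs no dependence on $m$.

**THEOREM 3.1.** *(a) For every $m\ge2$ and $L>0$, there is a linear $L$-Lipschitz $f$ such that (SDP) has optimal value 0, while $f(T)+\beta\|T_-\|_1$ is unbounded below on $\mathcal T$ for all $0<\beta<c\sqrt m\,L$.*

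*(b) If $f$ is $L$-Lipschitz and (SDP) has a finite optimal value $v$, then for all $\beta>0$ and $T\in\mathcal T$,*

$$f(T)+\beta\|T_-\|_2\ge v-\frac{81L^2\|T\|_2}{4\beta}.$$

*Proof.* (a) By Corollary 2.1, choose $T$ with $d_2(T)\ge c\sqrt m\,\|T_-\|_1>0$. Let $X$ be its projection onto the cone $\mathcal T_+$, and put $f(Y)=L\operatorname{tr}(Y(X-T))/d_2(T)$. Then $f\ge0$ on $\mathcal T_+$ and $f(T)=-Ld_2(T)$. The penalty function is negative at $T$ and positively homogeneous.

(b) With $\delta=\|T_-\|_2$, Theorem 2.1 gives

$$f(T)+\beta\delta\ge v-9L\sqrt{\|T\|_2\,\delta}+\beta\delta .$$

Minimize the right side over $\delta\ge0$. □

### 3.2. STATIONARY COVARIANCE MATRICES

An indefinite estimate $T_0\in\mathcal T$ can be repaired by alternating projections [10], that is, by deleting its negative eigenvalues, averaging along the diagonals, and repeating:

$$T_{j+1}=\Pi\big((T_j)_+\big).$$

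Here $\Pi$ is the orthogonal projection onto $\mathcal T$. The passage from an error bound to a convergence rate is standard; see, for example, [11]. Section 2 supplies both the error bounds and the slow starting points.

**THEOREM 3.2.** *Let $T_0\in\mathcal T$ with $\|T_0\|_2\le1$, and let $j\ge1$.*

*(a) For every such $T_0$, we have $d_2(T_j)\le\min\{(1-1/m)^{j/2},\ 81/\sqrt j\}$.*

*(b) For some $T_0\notin\mathcal T_+$, at least $cm$ steps are needed to halve $d_2(T_0)$.*

*(c) If $m\ge Cj\log^2(2j)$, then $d_2(T_j)\ge c/(\sqrt j\,\log^2(2j))$ for some $T_0$.*

*Proof.* Write $e_j=d_2(T_j)$ and $\delta_j=\|(T_j)_-\|_2$. Both projections are firmly nonexpansive and fix $\mathcal T_+$. Hence $\|T_j\|_2\le1$ and

$$e_{j+1}^2\le e_j^2-\delta_j^2 .$$

By (1), $\delta_j^2\ge e_j^2/m$, which gives the first bound in (a). By Theorem 2.1, $\delta_j^2\ge e_j^4/81^2$. So $e_{j+1}^{-2}\ge e_j^{-2}+81^{-2}$ as long as $e_{j+1}>0$, which gives the second.

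For the lower bounds, Pythagoras' theorem gives

$$\delta_j^2=\|(T_j)_+-T_{j+1}\|_2^2+\|T_{j+1}-T_j\|_2^2\ge\delta_{j+1}^2+\|T_{j+1}-T_j\|_2^2 .$$

Summing and using the Cauchy–Schwarz inequality, we get $\|T_j-T_0\|_2\le\sqrt j\,\delta_0$. Thus

$$e_j\ge e_0-\sqrt j\,\delta_0. \tag{10}$$

Corollary 2.1 provides $T_0$ with $e_0\ge c\sqrt m\,\delta_0>0$, and (b) follows from (10).

For (c), put $\delta=c_1/(j\log^2(2j))$ with a small absolute constant $c_1$. If $m\ge1/\delta$, Corollary 2.2 provides $T_0$ with $\delta_0\le\delta$ and

$$e_0\ge\frac{c\sqrt\delta}{\log(e^2/\delta)}\ge2\sqrt j\,\delta .$$

By (10), $e_j\ge\sqrt j\,\delta$, as required. □
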